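# Cascaded Constraints Consensus and the Round Complexity of Distributed Random Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a convex program in $d$ variables whose constraints are independent samples from an unknown law. The constraints are split evenly among the $n$ nodes of a known, fixed, strongly connected digraph of diameter $D$. We give a randomized algorithm that computes the exact solution, with messages that carry one constraint and a logarithmic number of bits. If $D\ge\max\{2,d^6\ln^2 n\}$, its expected number of rounds is $O(dD\lceil\sqrt{\ln n/\ln D}\,\rceil)$, whatever the number of constraints. The logarithmic factor of Clarkson-type methods is thus replaced by its square root. If moreover $d\ge2$ and $D$ is at most a small power of $n$, we prove that this order is optimal in the worst case among all algorithms whose messages have polynomially many bits in $D$. We also give upper bounds for uneven splits and arbitrary diameters.**

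## I. Introduction

A *random convex program* (RCP) replaces an uncertain convex constraint by $N$ independent samples of it. Its solution satisfies a further sample with a probability that can be bounded in advance [3]. When the samples are stored at different nodes of a network, the nodes must find this solution by exchanging short messages. The basic measure of cost is then the number of communication rounds.

Carlone, Srivastava, Bullo and Calafiore [1], [2] proposed *active constraints consensus* (ACC) for this task, building on Notarstefano and Bullo [4]. Their main theorem [1, Proposition 4] assumes general position. It states that ACC reaches the exact solution in finite time and sends at most $d+1$ constraints per message. It gives no bound on that time, although the experiments in [2], [4] suggest linear growth with the diameter.

The best explicit bounds we know of come from Clarkson's reweighting method [5], which takes $O(d\log N)$ iterations. Hinnenthal, Scheideler and Struijs [6] obtain $O(d\log n)$ rounds for polynomially many, randomly placed constraints in the gossip model, where nodes contact random partners. Assadi, Karpov and Zhang [7] reduce the iteration count to $O(dr)$ by using samples of size about $N^{1/r}$. They show that, in fixed dimension, this trade-off is nearly optimal for adversarial partitions. Pipelining their method along spanning trees gives $O(dD\lceil\ln N/\ln D\rceil)$ rounds once $D$ exceeds a polynomial in $d$ and $\ln N$. Vempala, Wang and Woodruff [8] use random placement to save bits in the blackboard model.

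Here we show that independence of the constraints allows a substantially faster algorithm, which we call *cascaded constraints consensus* (CCC). Let $\rho$ be the ratio of $N$ to the size of the smallest local set, with $\rho=N$ if some local set is empty. Thus $\rho\le N$ always, and $\rho=n$ for an even split. For $D\ge\max\{2,d^6\ln^2\rho\}$, CCC takes

$$O\Big(dD\Big\lceil\sqrt{\ln\rho/\ln D}\,\Big\rceil\Big)$$

rounds in expectation. It sends one constraint per message and needs no general position. We prove a lower bound of the same order in $d$, $D$ and $n$, for $d\ge 2$, one constraint per node, and $d^6\ln^2n\le D\le n^{c_0}$, where $c_0>0$ is an absolute constant. Unlike ACC, the algorithm is randomized and uses spanning trees of the graph.

The main idea is to perform many reweighting iterations during one sweep toward a root, by filtering independent constraints as they meet. Filtering samples to realize reweighted laws goes back to boosting [9], and independent local Clarkson steps appear in [6]. Parallel boosting [10], [11] also spends exponential work to perform several steps per interaction. The lower bound combines pointer chasing [12], unequal message lengths as in [13], and a nested planar construction in the spirit of [7].

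Section II fixes notation, and Section III studies sampled and filtered constraint sets. Section IV presents the algorithm and the main result. Section V proves the lower bound, and Section VI concludes. Three auxiliary arguments are in the Appendix.

## II. Preliminaries

Let $X\subset\mathbb R^d$ be nonempty, compact and convex, and let $f:\mathbb R^d\times\Delta\to\mathbb R$ be convex in its first argument. We identify $\delta\in\Delta$ with the constraint $f(x,\delta)\le0$. For a finite family $H$ of constraints, possibly with repetitions, consider

$$P[H]:\quad \min_{x\in X}\ a^\top x\quad\text{subject to: } f(x,\delta)\le0,\ \ \delta\in H. \tag{1}$$

All maps below are assumed measurable. We put $\nu=d+1$.

*Definition 1 (Solution and Violation):* Write $x\prec y$ if $(a^\top x,x_1,\dots,x_d)$ lexicographically precedes $(a^\top y,y_1,\dots,y_d)$. The solution $x^*(H)$ is the least feasible point in this order. If $P[H]$ is infeasible, then $x^*(H)=\infty$, a symbol that follows every point. We say that $x$ *violates* $\delta$ if $x\ne\infty$ and $f(x,\delta)>0$. □

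*Definition 2 (Basis):* A basis of $H$ is a subfamily $B$ with $|B|\le\nu$ and $x^*(B)=x^*(H)$. □

## III. Properties of Sampled Constraint Sets

The first proposition collects standard facts; see [5], [14].

**Proposition 1 (Bases and sampling):** Let $H$ be a finite family of constraints.

i) $H$ has a basis $B$, and $x^*(H')=x^*(H)$ whenever $B\subseteq H'\subseteq H$.

ii) If $H\subseteq C$ and $x^*(H)\neq x^*(C)$, then $x^*(H)$ violates a member of every basis of $C$.

iii) If $\delta_0,\dots,\delta_k$ are i.i.d., then $x^*(H\cup\{\delta_1,\dots,\delta_k\})$ violates $\delta_0$ with probability at most $\nu/(k+1)$.

*Proof.* For nonempty $H$, the convex sets $\{x\in X: x\prec x^*(H),\ f(x,\delta)\le0\}$, $\delta\in H$, have empty intersection. By Helly's theorem, some $\nu$ or fewer of them do. This gives a basis, and monotonicity of $x^*$ gives the rest of (i).

In (ii), $x^*(H)\prec x^*(B)$ for any basis $B$ of $C$. Hence $x^*(H)$ is a point of $X$ that is infeasible for $B$.

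For (iii), fix a basis of $H\cup\{\delta_0,\dots,\delta_k\}$. If the solution computed without $\delta_i$ violates $\delta_i$, then $\delta_i$ lies in this basis, by (i). At most $\nu$ indices have this property, and symmetry concludes the proof. □

Now fix a family $S$, laws $\mathbb P$ and $\mu_0$ on $\Delta$, and integers $F\ge2$, $K,T\ge1$ and $m\ge0$. A *block* consists of $m$ independent samples from $\mathbb P$. A *new* block is independent of everything used before.

*Definition 3 (Cascade):* Start with $n_0$ independent samples from $\mu_0$, called *tokens of level $0$*. For $t=0,\dots,T-1$, treat the $n_t$ tokens of level $t$ as follows.

1. Set aside a family $H_t$ of $\min\{K,n_t\}$ tokens. Discard at most $K$ others, and split the rest into ordered groups of size $K+1$. These choices may depend on which lower-level groups promoted a token, but not otherwise on the contents of the tokens.
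2. For each group, solve the program formed by $S$, the first $K$ tokens of the group, and a new block. Promote the last token to level $t+1$ with probability $1$ if the solution violates it, and with probability $1/F$ otherwise.
3. Output $x_t=x^*(S\cup H_t\cup Z_t)$, where $Z_t$ is a new block.

The cascade is *complete* if $|H_t|=K$ for all $t$. We write $\chi(\delta)$ for the number of indices $t$ such that $x_t$ violates $\delta$. □

**Proposition 2 (Properties of the cascade):** Let $\gamma=(1+\nu F/K)^T$ and $M=(8FK)^{T+1}$.

i) $\displaystyle\int \mathbb E\big[\mathbf 1_{\rm complete}\,F^{\chi(\delta)}\big]\,d\mu_0(\delta)\le\gamma$.

ii) If $n_0\ge M$, the cascade is incomplete with probability at most $Te^{-K}$.

*Proof.* We define laws $\mu_t$ recursively. Let $\xi_t$ solve the program formed by $S$, a block, and $K$ independent samples from $\mu_t$. Put

$$g_t(\delta)=1+(F-1)\Pr\{\xi_t\text{ violates }\delta\},\qquad z_t=\int g_t\,d\mu_t,\qquad d\mu_{t+1}=\frac{g_t}{z_t}\,d\mu_t .$$

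Proposition 1(iii), applied conditionally on the block, gives $z_t\le1+\nu F/K$.

Let $\mathcal G_t$ record $x_0,\dots,x_{t-1}$ and which groups below level $t$ promoted a token. We claim that, given $\mathcal G_t$, the tokens of level $t$ are i.i.d. with law $\mu_t$. This holds for $t=0$. Suppose it holds for $t$. The grouping is determined by $\mathcal G_t$. Thus the groups, with their blocks and coins, are conditionally independent of each other and of $x_t$. A last token with content $\delta$ is promoted with probability $g_t(\delta)/F$, so its law given promotion is $\mu_{t+1}$. This proves the claim.

It follows that, for fixed $\delta$,

$$\mathbb E\big[\mathbf 1_{\{|H_t|=K\}}F^{\mathbf 1\{x_t\text{ violates }\delta\}}\mid\mathcal G_t\big]\le g_t(\delta).$$

By successive conditioning, the integrand in (i) is at most $\prod_tg_t(\delta)$. The integral of this product is $\prod_tz_t\le\gamma$.

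For (ii), put $A=8FK$. If $n_t\ge A^2$, there are at least $(n_t-2K)/(K+1)\ge n_t/(4K)$ groups. Given $\mathcal G_t$, they promote independently, each with probability at least $1/F$. The conditional mean of $n_{t+1}$ is therefore at least $2n_t/A\ge2A$. By Chernoff's bound, $n_{t+1}<n_t/A$ has conditional probability at most $e^{-A/4}\le e^{-K}$. If this happens at no level, then $n_t\ge A^{T+1-t}\ge A^2$ for all $t<T$. □

## IV. Distributed Random Convex Programs

### A. Problem Statement

The network is a digraph $G$ with $n\ge2$ nodes and diameter $D$. Node $i$ holds a family $C_i$ of $N_i$ constraints. The union $C$ of these families has $N\ge2$ members. In each synchronous round, every node sends a message to its out-neighbors and then computes locally. As in [1], nodes solve convex programs exactly, and only rounds are counted. Every node must obtain $x^*(C)$. We set

$$N_{\min}=\min_iN_i,\qquad \rho=N/\max\{1,N_{\min}\}.$$

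The nodes know $X,a,f,N$ and $N_{\min}$.

### B. Distributed Computation of the Scenario Solution

*Assumption 1:* The digraph $G$ is fixed, strongly connected, and known to the nodes. □

*Assumption 2:* The constraints $\delta^{(1)},\dots,\delta^{(N)}$ are i.i.d. with an arbitrary unknown law $\mathbb P$. Their indices are partitioned among the nodes before sampling. □

The nodes choose a root, a shortest-path tree directed toward it, and a shortest-path tree directed away from it. A *run* of the algorithm has integer parameters $F\ge2$ and $T\ge1$, which determine

$$\ell=\lceil\ln(\nu FT)\rceil,\qquad L=200T\ell,\qquad K=800\nu^3FL,$$

$$Q=\lceil27\nu L/\ln F\rceil,\qquad m=\lfloor e^{-7L}N_{\min}\rfloor,\qquad \underline w=e^{-7L}/\rho .$$

At the start of a run, each node *reserves* its first constraints as $\lceil2e^{5L}\rceil$ blocks of size $m$. The blocks are empty if $m=0$. The root assigns one of its blocks, $Z_{p,t}$, to each pair with $1\le p\le Q$ and $0\le t<T$. The other blocks serve the groups of the cascades, once each. A node that exhausts its blocks continues with empty ones.

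All unreserved constraints are initially *fresh*. A fresh constraint $\delta$ has weight $w(\delta)$, where the function $w$ is common to all nodes. Once a constraint has served as a token, it moves to the *pool* and receives a separate integer weight. It remains stored at its original node.

---

**Algorithm 1** Cascaded Constraints Consensus (CCC)

*% Initialization of a run*

If $T>N$, send all constraints to the root, broadcast a basis of $C$, and stop. Otherwise reserve the blocks, declare the other constraints fresh, empty the pool, and set $w\equiv0$.

*% Passes $p=1,\dots,Q$*

1. Broadcast a family $S$ of $K$ independent samples from the pool, chosen in proportion to the pool weights. If the pool is empty, let $S=\emptyset$.
2. *Draw* each fresh constraint $\delta$ independently with probability $\min\{1,w(\delta)\}$.
3. Execute a cascade along the tree toward the root, as in Appendix I. Its level-$0$ tokens are the drawn constraints, and $Z_t=Z_{p,t}$. The root broadcasts a basis for each output $x_t$ and announces whether the cascade was complete.
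4. If some $x_t$ violates no member of $C$, return it with its basis and stop.
5. Multiply by $F$ the weight of each pool constraint with $\chi(\delta)\ge T/(2\nu)$. Then move the drawn constraints to the pool, with weight $1$.
6. Let $\kappa=\chi$ if the cascade was complete, and $\kappa\equiv T$ otherwise. Replace $w$ by $wF^{\kappa}+\underline w\,\mathbf 1_{\{\chi\ge1\}}$.

*% Restart*

After $Q$ passes without stopping, double $T$ and begin a new run.

---

A pass advances the fresh weights by $T$ reweighting steps, but the pool weights by only one. On the other hand, the pool will have only $e^{O(L)}$ members. When $\ell=O(\ln F)$, the two kinds of progress require $O(\nu\lceil\log_F(\rho)/T\rceil)$ and $O(\nu T)$ passes, respectively. Balancing them produces the square root.

**Proposition 3 (Main result):** Let Assumptions 1 and 2 hold, and let the initial parameters satisfy $T^2\ell\ge\ln\rho$. Then Algorithm 1 has the following properties, with absolute implied constants.

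i) In each round a node sends one message, containing at most one constraint and $O(\log(dFN))$ further bits.

ii) For every realization, the algorithm stops in finite time, and every node then holds $x^*(C)$ and a basis of $C$. This includes degenerate and infeasible programs.

iii) The expected number of rounds is $O(\Phi(T))$, where

$$\Phi(T)=\frac{\nu T\ell}{\ln F}\,\big(D+\nu^3FT^2\ell\big). \tag{2}$$

The same bound holds with probability at least $1-4e^{-L}$.

*Proof.* Appendix I implements a pass in $O(D+KT)$ rounds with the messages described in (i). Statement (ii) follows from Proposition 1(ii), the test in step 4, and the rule for $T>N$.

For (iii), we first show that a run with $T^2\ell\ge\ln\rho$ fails to stop with probability at most $4e^{-L}$. Since $\ell\ge2$, we have $K\le e^{11\ell}$ and $8FK\le e^{14\ell}$. Together with $Q\le40\nu L$, this gives

$$\nu,T,Q\le K\le e^{L/10},\qquad F^T\le M\le e^L,\qquad \gamma^Q\le e^{L}. \tag{3}$$

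We analyze an idealized run. It omits step 4, and a node that exhausts its blocks receives auxiliary independent ones. A cascade has no more groups than initial tokens. So if at most $e^{5L}$ constraints are drawn in total, no auxiliary block is used, and the real run agrees with the idealized one until it stops.

*Step 1: the fresh constraints remain independent.* Let $w_p$ be the weight function at the start of pass $p$. Put $\phi_p=\min\{1,w_p\}$, and let $Y_p$ be the set of indices drawn in that pass. Let $\mathcal F_p$ record the earlier sets $Y_q$, the constraints indexed by them, the blocks already used, and the earlier coins of steps 1 and 3. This history determines $w_1,\dots,w_p$.

An index $j$ that is still fresh enters the likelihood of the history only through the factor $\prod_{q<p}(1-\phi_q(\delta^{(j)}))$. Therefore, given $\mathcal F_p$, the fresh constraints are i.i.d. with law

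$$d\mathbb P_p\ \propto\ \prod_{q<p}(1-\phi_q)\,d\mathbb P .$$

The unused blocks are independent of them and keep their original law.

Put $\theta=\int\phi_p\,d\mathbb P_p$, and condition also on $S$ and $Y_p$. The drawn constraints are then i.i.d. with law $d\mu_0=\phi_p\,d\mathbb P_p/\theta$. Independently, those left fresh are i.i.d. with law $(1-\phi_p)\,d\mathbb P_p/(1-\theta)$. Thus Proposition 2 applies in every pass.

Let $E_p$ be the event that no pass $q<p$ has both $|Y_q|\ge M$ and an incomplete cascade. By Proposition 2(ii),

$$\Pr\{E_{Q+1}\text{ fails}\}\le QTe^{-K}\le e^{-L}. \tag{4}$$

*Step 2: few constraints are drawn.* Let $\lambda_p=\mathbb E[\,|Y_p|\mathbf 1_{E_p}]$, so that $\lambda_1=0$. We claim that

$$\lambda_{p+1}\le\gamma\lambda_p+F^TM+\nu T. \tag{5}$$

By steps 2 and 6 of the algorithm, $\lambda_{p+1}\le\mathbb E\,\Sigma_1+\mathbb E\,\Sigma_2$, where

$$\Sigma_1=\mathbf 1_{E_{p+1}}\sum_jw_p(\delta^{(j)})F^{\kappa(\delta^{(j)})},\qquad \Sigma_2=\underline w\sum_j\chi(\delta^{(j)}).$$

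Both sums range over the indices still fresh after pass $p$. Such indices have $w_p<1$, and hence $w_p=\phi_p$.

Let $b$ be the number of fresh indices before the pass. Given $\mathcal F_p$, the variable $y=|Y_p|$ is binomial with parameters $b$ and $\theta$. If $b=0$ or $\theta\in\{0,1\}$, then $\Sigma_1=0$ almost surely. Otherwise we use

$$\mathbf 1_{E_{p+1}}F^\kappa\le\mathbf 1_{E_p}\big(\mathbf 1_{\rm complete}F^\chi+F^T\mathbf 1_{\{y<M\}}\big),\qquad \phi_p(1-\phi_p)\,d\mathbb P_p\le\theta\,d\mu_0 .$$

With Step 1 and Proposition 2(i), these inequalities yield

$$\mathbb E[\Sigma_1\mid\mathcal F_p,S,Y_p]\le\mathbf 1_{E_p}\,\frac{(b-y)\theta}{1-\theta}\,\big(\gamma+F^T\mathbf 1_{\{y<M\}}\big).$$

The binomial law satisfies

$$\frac{(b-i)\theta}{1-\theta}\Pr\{y=i\}=(i+1)\Pr\{y=i+1\}.$$

The sum of these terms over all $i$ is the mean of $y$, and their sum over $i<M$ is at most $M$. Hence $\mathbb E\,\Sigma_1\le\gamma\lambda_p+F^TM$.

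To bound $\Sigma_2$, fix an unreserved index $j$. Consider the execution with the same coins in which $j$ is never drawn. Its outputs are independent of $\delta^{(j)}$, and they agree with the original outputs as long as $j$ stays fresh. In this execution $Z_{p,t}$ is independent of $(S,H_t)$. Proposition 1(iii), applied to $Z_{p,t}$ and $\delta^{(j)}$, shows that $x_t$ violates $\delta^{(j)}$ with probability at most $\nu/(m+1)$. Since $\underline wN\le m+1$, we obtain $\mathbb E\,\Sigma_2\le\nu T$. This proves (5).

By (3) and (5), $\sum_{p\le Q}\lambda_p\le Q^2\gamma^Q(F^TM+\nu T)\le e^{4L}$. Markov's inequality and (4) now show that, with probability at least $1-2e^{-L}$,

$$\sum_{p\le Q}|Y_p|\le e^{5L}. \tag{6}$$

*Step 3: the pool weight stays small.* The tokens in $H_t$ depend on $S$, so we use a union bound over bases, as in sample compression arguments. Put $\varepsilon=1/(80\nu^2F)$. Call a point *bad* if the pool constraints that it violates carry more than a fraction $\varepsilon$ of the pool weight.

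Condition on all constraints, on $\mathcal F_p$, and on $Y_p$. Suppose that $|Y_p|\le e^{5L}$ and that the pool is nonempty. The $K$ entries of $S$ are still independent weighted samples. By Proposition 1(i),

$$x_t=x^*(S'\cup Y'\cup Z_{p,t})$$

for some entries $S'$ of $S$ and some drawn constraints $Y'$, at most $\nu$ in total. Their positions can be chosen in at most $(K+e^{5L}+1)^\nu\le e^{6\nu L}$ ways.

For a fixed choice, the resulting point is independent of the other entries of $S$. The probability that it is bad and violates none of them is at most $(1-\varepsilon)^{K-\nu}\le e^{1-10\nu L}$. The output $x_t$ violates no entry of $S$. Hence the probability that (6) holds and some output of the run is bad is at most $QTe^{1-4\nu L}\le e^{-L}$.

Suppose that (6) holds and no output is bad. In each pass, the pool constraints with $\chi\ge T/(2\nu)$ then carry at most a fraction $2\nu\varepsilon$ of the weight. So the total pool weight never exceeds

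$$e^{5L}(1+2\nu\varepsilon F)^Q\le e^{6L}. \tag{7}$$

*Step 4: every unsuccessful pass makes progress.* Choose $B$ uniformly among the index sets that form a basis of $C$. By exchangeability, each index lies in $B$ with probability at most $\nu/N$. At most $3e^{-2L}N$ indices are reserved. Thus $B$ contains a reserved index with probability at most $3\nu e^{-2L}\le e^{-L}$.

With probability at least $1-4e^{-L}$, therefore, (6) and (7) hold and $B$ is unreserved. Suppose that, on this event, no output equals $x^*(C)$. By Proposition 1(ii), $\sum_{\delta\in B}\chi(\delta)\ge T$ in every pass. Each pass is of at least one of the following kinds.

(a) *A member of $B$ is drawn.* There are at most $\nu$ such passes.

(b) *A fresh member of $B$ with $w=0$ has $\chi\ge1$.* Its weight is at least $\underline w$ from then on, so there are at most $\nu$ such passes.

(c) *A pool member of $B$ has $\chi\ge T/(2\nu)$.* Its weight is multiplied by $F$. By (7), there are at most $6\nu L/\ln F$ such passes.

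(d) *None of the above occurs.* Then the values of $\kappa\ge\chi$ sum to at least $T/2$ over the members of $B$ that stay fresh and have weight in $[\underline w,1)$.

A member of $B$ can accumulate a total exponent of at most $\log_F(1/\underline w)+T$ during passes that it begins with weight in $[\underline w,1)$. Since $\ln(1/\underline w)=7L+\ln\rho\le8TL$, this total is at most $9TL/\ln F$. Hence there are at most $18\nu L/\ln F$ passes of kind (d).

Altogether there are at most $26\nu L/\ln F<Q$ passes, a contradiction. Some output therefore equals $x^*(C)$, and the real run stops.

*Step 5: restarts.* A run takes $O(Q(D+KT))=O(\Phi(T))$ rounds. For $T>N$, this bound also covers the $O(D+N)$ rounds needed to collect all constraints. The high-probability statement follows.

Define all runs on the same constraints, with independent coins. For $i\ge1$, the run with parameter $2^iT$ is needed only if the preceding one fails. That event has unconditional probability at most $4\exp(-200\cdot2^{i-1})$. Since $\Phi(2^iT)\le2^{5i}\Phi(T)$, summing over $i$ proves the bound on the expectation. □

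**Corollary 4 (Explicit round bounds):** Under Assumptions 1 and 2, suitable parameters give the following expected numbers of rounds.

i) If $D\ge\max\{2,d^6\ln^2\rho\}$, the bound is $O\big(dD\lceil\sqrt{\ln\rho/\ln D}\,\rceil\big)$.

ii) For fixed $d$, any $D$, and $\rho\ge16$, the bound is $O\big((D+\ln\rho)\sqrt{\ln\rho\,\ln\ln\rho}\,\big)$.

*Proof.* For (i), take $F=\lceil D^{1/4}\rceil+1$ and $T=\lceil\sqrt{\ln\rho/\ln F}\,\rceil$. Then $\ell=O(\ln F)$, and

$$\nu^3FT^2\ell=O\big(d^3F(\ln\rho+\ln F)\big)=O(D).$$

For (ii), take $F=2$ and the least $T$ with $T^2\ell\ge\ln\rho$. Then $T^2\ell=O(\ln\rho)$ and $\ell=O(\ln\ln\rho)$. In both cases, substitute in (2). □

*Remark 1:* The other conclusions of [1, Proposition 4] carry over. A node that retains the broadcast basis with the largest solution has a nondecreasing objective value. The final point is the centralized solution, so it has the same violation probability. If the program is feasible and in general position, the nodes can collect and broadcast its active set in $O(D+d)$ further rounds. □

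## V. A Matching Lower Bound

In this section messages are arbitrary bit strings. The algorithm may use shared randomness, and it may depend on all problem data except the law $\mathbb P$.

**Proposition 5 (Lower bound):** Let $c\ge1$, $d\ge2$, $n$ and $D$ be integers with

$$\max\{10,d,\log_2n\}\le D\le n^{1/(10(c+14))}.$$

There exist a strongly connected digraph on $n$ nodes, with diameter between $D$ and $3D$, and a program (1) with $|\Delta|\le n^2$ polyhedral constraints, such that the following holds. Suppose each node holds one independent sample. For every algorithm that sends $D^c$ bits per edge per round, there is a law $\mathbb P$ under which, with probability at least $1/2$, some node fails to output $x^*(C)$ within

$$\frac{dD}{10}\sqrt{\frac{\ln n}{5(c+14)\ln D}} \tag{8}$$

rounds. For $d=2$, the constraints are half-planes.

*Proof.* Put $s=D^{c+14}$, and let $k$ be the largest integer with $s^{(k+1)^2+1}\le n$. Set

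$$R=s^{k+1},\qquad r=\lfloor(d+2)/4\rfloor,\qquad J=2kr\le D^2 .$$

The hypotheses give $k\ge2$ and $r\ge d/5$. Moreover $5k^2\ge(k+2)^2+1>\ln n/\ln s$. Hence (8) is at most $krD/2\le(kr-1)D$.

*The pointers.* Write $[q]=\{0,\dots,q-1\}$. Let $q_j=s$ for odd $j$ and $q_j=R$ for even $j$. Choose independent, uniformly random tables $\pi_j:[q_{j-1}]\to[q_j]$ for $1\le j\le J$. Put $u_0^*=0$ and $u_j^*=\pi_j(u_{j-1}^*)$.

*The program.* A *word* is an element $u$ of $[q_1]\times\dots\times[q_{2k}]$. Appendix II assigns to each word a point $z(u)\in[0,1]^2$ and affine functions $\alpha_u,\beta_u$ that vanish at $z(u)$. They have two properties.

(G1) The point $z(u)$ is the unique minimizer of $x_1+x_2$ subject to $\alpha_u\ge0$ and $\beta_u\ge0$.

(G2) If $u$ and $u'$ first differ at an even position, then $\alpha_u(z(u'))>0$. If they first differ at an odd position, then $\beta_u(z(u'))>0$. In particular, $z$ is injective.

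The variables are $x^1,\dots,x^r\in[0,1]^2$ and $y^1,\dots,y^{r-1}\in[0,R^2]^2$. They occupy $4r-2\le d$ coordinates, and $X$ fixes any other coordinates at zero. Put $y^0=(0,0)$. For each *stage* $i\in\{1,\dots,r\}$, each word $u$ and each $u_0\in[R]$, introduce the constraints

$$\mathrm A(i,u_0,u):\quad \alpha_u(x^i)+\Lambda\,(y_2^{i-1}-2u_0y_1^{i-1}+u_0^2)\ge0,$$

$$\mathrm B(i,u):\quad \Lambda\,\beta_u(x^i)\ge\|y^i-(u_{2k},u_{2k}^2)\|_\infty .$$

For $i=r$, the norm is replaced by $0$. Choose $\Lambda$ so large that $\Lambda\ge|\alpha_u(z(u'))|$ for all words, and $\Lambda\beta_u(z(u'))\ge R^2$ whenever $\beta_u(z(u'))>0$. There are at most $2rR^{2k+1}\le n^2$ constraints, so $2D$ bits suffice to name one.

Consider the equations $u_j=\pi_{2k(i-1)+j}(u_{j-1})$ for $1\le j\le2k$. An A-constraint is *admissible* if they hold for all odd $j$, and a B-constraint is admissible if they hold for all even $j$. There are $rR^{k+1}$ admissible A-constraints and $rs^k$ admissible B-constraints. Each stage has one *true* constraint of each type, given by $u_j=u^*_{2k(i-1)+j}$.

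Define $\hat x$ by $x^i=z(u)$ and $y^i=(u_{2k},u_{2k}^2)$, where $u$ is the true word of stage $i$. This point satisfies every admissible constraint:

- At $\hat x$, the factor multiplying $\Lambda$ in an A-constraint is $(u_0-u^*_{2k(i-1)})^2$. If it is nonzero, the choice of $\Lambda$ suffices. Otherwise the word is true, or it first departs from the true word at an even position, and (G2) applies.
- The word of a B-constraint is true, or it first departs from the true word at an odd position. In the second case, (G2) and the choice of $\Lambda$ apply.

Now impose only the $2r$ true constraints, and minimize $x_1^i+x_2^i$ successively for $i=1,\dots,r$. By (G1), each minimization forces the value of $x^i$ in $\hat x$. The true B-constraint then forces the value of $y^i$. Thus $\hat x$ is the unique lexicographic minimizer.

Only finitely many polytopes arise in this way, each with finitely many vertices. So there is one small $\epsilon>0$ such that, for all tables, $\hat x$ uniquely minimizes $\sum_i\epsilon^i(x_1^i+x_2^i)$ subject to the true constraints. We take this as the objective. If $C$ consists of admissible constraints and contains the true ones, then $x^*(C)=\hat x$, which determines $u_J^*$.

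*The law.* With probability $D^2s^k/n\le1/2$, sample a uniform admissible B-constraint. Otherwise sample a uniform admissible A-constraint. Each true constraint has probability at least $D/n$. All of them therefore occur, except with probability at most $2re^{-D}\le De^{-D}$. By Markov's inequality, at most $D^3s^k$ nodes have type B, except with probability at most $1/D$.

*The graph.* Take a binary tree on $n-D$ nodes, of depth at most $\log_2n$, directed toward its root. Attach a directed path from the root through new nodes $v_1,\dots,v_D$, and add an edge from $v_D$ to every tree node. The diameter lies between $D$ and $3D$.

Divide time into *epochs* of $D$ rounds. The messages sent by $v_D$ during an epoch depend only on the coins, the constraints on the path, and the root's messages in earlier epochs.

*The simulation.* Give the odd tables to Alice and the even tables to Bob. Shared randomness supplies the algorithm's coins and, for each node, its type, its stage, and the free coordinates of its constraint. This randomness is independent of the tables. Alice can then compute all the sampled A-constraints, and Bob all the sampled B-constraints. The players give up if more than $D^3s^k$ nodes have type B.

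Let $W$ consist of the root, the tree nodes of type B, and their ancestors. Then $|W|\le2D^4s^k$. A tree node outside $W$ has type A, and its children are also outside $W$.

Bob first sends the B-constraints on the path. For each epoch, Alice simulates the tree nodes outside $W$ and sends their messages to $W$. Her first transmission also lists the A-constraints in $W$ and on the path. Bob then simulates $W$ and sends the root's messages. Both players can compute the messages of $v_D$ that they need.

Each of Bob's transmissions has at most $D^{c+2}$ bits. Each of Alice's has at most

$$2|W|D^{c+1}+2D(|W|+D)\le D^{c+6}s^k$$

bits. After $J-1$ transmissions, the transcript and the shared randomness determine the state of $v_D$ after $kr-1$ epochs.

Appendix III shows that such a transcript identifies $u_J^*$ with probability at most $1/R+1/D$. Thus $v_D$ has output $x^*(C)$ by this time with probability at most $De^{-D}+2/D+1/R<1/2$. This is an average over the tables, so some fixed choice of tables gives the required law. □

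*Remark 2:* On these instances $\rho=n$, and the messages of CCC have $O(\log n)$ bits. Corollary 4(i) and Proposition 5 therefore apply to the same model. For $d\ge2$ and $d^6\ln^2n\le D\le n^{c_0}$, with $c_0>0$ a small absolute constant, the worst-case expected round complexity with one constraint per node is $\Theta(dD\sqrt{\ln n/\ln D})$. □

## VI. Conclusion

We strengthened the finite-time guarantee of [1] to an explicit round bound, for an algorithm that sends one constraint per message and needs no general position. For evenly split i.i.d. constraints, the bound does not depend on their number. In the range of Remark 2, it is optimal over directed graphs in the dimension, the diameter and the network size.

The constants are large, and we make no claim of practical speed-up. Our results do not determine the optimal order for undirected graphs or for diameters outside that range.

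## VII. Appendix

### Appendix I: Communication Schedule

By pipelining along the two trees, $b$ items can be collected at the root or broadcast from it in $O(D+b)$ rounds. This covers the broadcasts of $S$ and of the $T$ bases. Step 4 is a pipelined conjunction of $T$ bits, followed by a broadcast.

*Sampling the pool.* The pool weight of a subtree is an integer at most $NF^Q$, so it has at most $Q+1$ digits in base $NF$. The nodes add these weights toward the root, least significant digit first, in $O(D+Q)$ rounds.

Next, for $i=1,\dots,K$, a node of depth $h$ sends its $i$th sample in round $D-h+i$. It chooses among its own pool constraints and the $i$th samples of its children, in proportion to their weights. A child's sample counts with the weight of that child's subtree. By induction on the tree, the root obtains $K$ independent samples with the required law.

*Routing the cascade.* A node orders its tokens of level $t$ without inspecting them. Those created locally come first, followed by those received, in order of arrival. Ties are broken by labels.

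Suppose the node has $b$ such tokens in total. It forms

$$g=\max\{0,\lfloor(b-K)/(K+1)\rfloor\}$$

groups from the last ones, and it forwards the first $b-g(K+1)$ to its parent. The number forwarded lies between $\min\{b,K\}$ and $2K$. Promoted tokens are created at the node that forms the group.

The root keeps the tokens that it would forward. It uses the first $K$ as $H_t$, or all of them if there are fewer. If any node forms a group, at least $K$ tokens remain at the root. Otherwise all tokens reach the root. The requirements of Definition 3 are therefore met.

*Timing.* A node of depth $h$ handles level $t$ in the rounds

$$D-h+t(2K+1)+\{1,\dots,2K+1\}.$$

It first announces how many tokens it will forward, and then sends them one at a time. Its children run one round ahead. At the start of the window it thus knows their counts, and it has already processed level $t-1$. Hence it knows $b$.

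Before sending its $i$th token, the node has received the first $i$ tokens of each child, or all of them if there are fewer. So at least $\min\{i,b\}$ tokens are available, and the schedule is feasible.

Since $Q\le K$, a pass takes $O(D+KT)$ rounds. Since $T\le N$ in every executed run, all counts and digits have $O(\log(dFN))$ bits.

### Appendix II: The Planar Construction

Let $\eta=1/(8R)$ and $\varepsilon_i=\eta^{i(i+1)/2}$. For a word $u$, define

$$\sigma=2\sum_{j\text{ even}}\eta^ju_j,\qquad \sigma'=2\sum_{j\text{ odd}}\eta^ju_j,\qquad \sigma_i=\eta^iu_i+2\sum_{j<i,\ j\equiv i\ (\mathrm{mod}\ 2)}\eta^ju_j,$$

where the indices range over $1,\dots,2k$. All these numbers lie in $[0,1/2]$. Put

$$z(u)=\sum_{i\text{ even}}\varepsilon_iu_i\,(1,\sigma_i)+\sum_{i\text{ odd}}\varepsilon_iu_i\,(\sigma_i,1)\in[0,1]^2,$$

$$\alpha_u(x)=(-\sigma,1)\cdot(x-z(u)),\qquad \beta_u(x)=(1,-\sigma')\cdot(x-z(u)).$$

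The two normals are linearly independent, and

$$(1-\sigma\sigma')(1,1)=(1+\sigma')(-\sigma,1)+(1+\sigma)(1,-\sigma').$$

This proves (G1).

Suppose that $u$ and $u'$ first differ at an even position $i$. The terms of $z(u')-z(u)$ before position $i$ cancel. The term at position $i$ contributes

$$\varepsilon_i\big[\eta^i(u_i'-u_i)^2-\omega\,(u_i'-u_i)\big],\qquad\text{where }\ 0\le\omega=2\sum_{j>i,\ j\text{ even}}\eta^ju_j\le4R\eta^{i+2},$$

to $\alpha_u(z(u'))$. This contribution is at least $\frac{15}{16}\varepsilon_i\eta^i$.

For either word, each coordinate of the sum of the later terms lies in $[0,2R\varepsilon_{i+1}]$. Their contribution to $\alpha_u(z(u'))$ is therefore at most $4R\varepsilon_{i+1}=\frac12\varepsilon_i\eta^i$ in absolute value. Hence $\alpha_u(z(u'))>0$. Exchanging the two coordinates treats odd $i$, which proves (G2).

### Appendix III: Pointer Chasing with Unequal Tables

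We adapt the argument of Nisan and Wigderson [12]. Fix the shared randomness, and pad all transmissions to their maximal lengths. Transmission $j$ is sent by the owner of $\pi_{j+1}$. After it, let the other player announce $u_j^*$, which costs at most $D$ bits. Let $\Pi_j'$ and $\Pi_j$ be the transcripts just before and just after this announcement, with $\Pi_0$ empty.

We use two standard facts about deterministic protocols with independent inputs. The inputs remain independent given any prefix of the transcript. Also, the mutual information between that prefix and one player's input is at most the number of bits the player has sent.

Since $J\le D^2$, Bob sends at most $D^{c+4}\le sD^{-6}$ bits in total. Alice sends at most $D^{c+8}s^k=RD^{-6}$. In both cases,

$$I(\pi_{j+1};\Pi_j')\le q_jD^{-6}.$$

For $v\in[q_j]$, let $\tau(v)$ be the total variation distance between the uniform law and the law of $\pi_{j+1}(v)$ given $\Pi_j'$. The table entries are independent, so their mutual informations with $\Pi_j'$ sum to at most $q_jD^{-6}$. The inequalities of Pinsker and Jensen then give

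$$\mathbb E\Big[\frac1{q_j}\sum_v\tau(v)\Big]\le D^{-3}.$$

Let $\zeta_j$ be the expected distance from uniform of the law of $u_j^*$ given $\Pi_{j-1}$. Then $\zeta_1=0$.

Given $\Pi_{j-1}$, the pointer $u_j^*$ depends only on $\pi_j$. Transmission $j$ comes from the other player, so it does not change the conditional law of $u_j^*$. Moreover, $u_j^*$ is independent of $\pi_{j+1}$ given $\Pi_j'$. Since $0\le\tau\le1$, it follows that

$$\zeta_{j+1}=\mathbb E\,\tau(u_j^*)\le\zeta_j+D^{-3}.$$

Thus $\zeta_J\le JD^{-3}\le1/D$. Any function of $\Pi_{J-1}$ therefore equals $u_J^*$ with probability at most $1/R+1/D$.
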